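# Singularities of Monotone Vector Fields on Complete Riemannian Manifolds and an Extragradient-type Cutting Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an extragradient-type algorithm which converges to a singularity of a continuous monotone vector field on any complete $n$-dimensional Riemannian manifold, provided that a singularity exists. It also solves solvable variational inequalities on closed convex sets. If the field is locally $\alpha$-Hölder, then for all sufficiently small $\varepsilon$ the residual falls below $\varepsilon$ after at most $100\,n^2\alpha^{-1}\ln(1/\varepsilon)$ evaluations of the field. Neither strong monotonicity nor an error bound is assumed. This count leaves out the cost of computing centerpoints. For the same fields and in fixed dimension, a version without centerpoints needs $\varepsilon^{-o(1)}$ arithmetic and geometric operations in total, and polylogarithmically many when the metric is analytic.

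**Key words.** centerpoint, complete Riemannian manifold, extragradient algorithm, monotone vector field, variational inequality.

## 1. Introduction

A problem which is not monotone in Euclidean coordinates may become monotone for a suitable Riemannian metric. This leads one to ask on which manifolds, and how fast, a singularity of a monotone vector field can be found.

Ferreira, Lucambio Pérez and Németh [6, Theorem 7.1] adapted the extragradient method of Korpelevich [9] to Hadamard manifolds of constant curvature. They proved convergence for every continuous monotone field having a singularity, without a rate. Their method projects onto geodesic half-spaces, and the curvature assumption makes these sets convex. They asked on which other manifolds a convergent extragradient method can be defined, and whether variational inequalities can be treated.

On Hadamard manifolds, the proximal point method was later studied in [10], and extragradient methods for variational inequalities in [2, 18]. For Lipschitz monotone fields, Hu et al. [8] obtained a residual of order $N^{-1/2}$ after $N$ steps; they allow positive curvature if the initial point is close enough to a solution. For smooth convex-concave saddle problems on Hadamard manifolds, a duality gap of order $N^{-1}$, up to logarithms, is obtained in [13]. Linear convergence is proved in [4] under strong monotonicity.

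We show that a convergent extragradient-type method exists on *every* complete Riemannian manifold, also for variational inequalities. For locally Hölder fields, its residual eventually decreases geometrically in the number of evaluations (Theorem 5.1). For $L$-Lipschitz fields on a Hadamard manifold of curvature at least $-\kappa$, with a singularity within a known distance $R$, we obtain the uniform bound $O\big(n^2(\sqrt\kappa R+\ln(2+LR/\varepsilon))\big)$ on the number of evaluations (Theorem 5.2). To our knowledge, these are the first bounds logarithmic in $1/\varepsilon$ for merely monotone fields on manifolds of variable curvature. Unlike the rates quoted above, they depend on the dimension.

As in [6], an Armijo search produces a half-space containing a solution. We do not project onto it. Instead, all the half-spaces are used to choose the next point. The closest earlier works are the following.

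- In $\mathbb R^n$, logarithmic bounds for monotone problems are known [12]. Anagnostides, Farina, Sandholm and Zhang [1] showed that an extragradient step gives a cut with a positive margin; see also [16]. We borrow this idea.
- Rusciano [14] proved the existence of centerpoints on Hadamard manifolds and used them to minimize convex functions. Ellipsoid methods for convex minimization are given in [5] for constant curvature and in [21] for locally symmetric manifolds. A monotone field offers no function values, and a different argument is needed to identify a good point.
- Our acceptance test is of the relative error type used in [17, 20], and our regularization goes back to Browder [3].

The main new steps are the transfer of the margin to the trial point on a curved manifold (Lemma 5.1), and the linearization of nonconvex half-spaces by signed barycenters (Proposition 4.2).

Section 2 fixes the geometric setting. Section 3 treats projections and regularized variational inequalities. Section 4 gives two rules for choosing trial points. In Section 5 we state the algorithm and analyze it.

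## 2. Basic Concepts

We refer to [15] for Riemannian geometry. Throughout, $M$ is a smooth, connected, complete Riemannian manifold of dimension $n$. If $x$ is not in the cut locus of $p$, we write $\log_p x=\exp_p^{-1}x$, and $P_{p,x}$ denotes parallel transport along the minimal geodesic from $p$ to $x$. With $f_x=\frac12d(\cdot,x)^2$ we have $\operatorname{grad}f_x(p)=-\log_px$. The volume of the unit ball of $\mathbb R^n$ is $\omega_n$.

Given $o\in M$ and $\rho>0$, let $B_t$ be the closed ball of center $o$ and radius $t\rho$.

**DEFINITION 1.** The ball $B_1$ is *admissible* if, for all $p,x\in B_3$, the point $x$ is not in the cut locus of $p$, the minimal geodesic from $p$ to $x$ lies in $B_3$, and $\operatorname{Hess}f_x(p)$ is positive definite.

For an admissible ball, $\log$ is smooth near $B_3\times B_3$. Since $\operatorname{Hess}f_x(x)=I$, compactness gives $\zeta\ge2$ such that, for all $p,x,y\in B_3$,

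$$\zeta^{-1}I\le \operatorname{Hess}f_x(p)\le\zeta I,\qquad \|\operatorname{Hess}f_x(p)-I\|\le\frac{\zeta\, d(p,x)}{\rho},\qquad \|\log_px-\log_py\|\le\zeta\, d(x,y).\tag{2.1}$$

We regard $\zeta$ as part of the data of the ball. We also fix $\Gamma\ge0$ with $\operatorname{vol}B_2\le\omega_n(e^\Gamma\rho)^n$.

All sufficiently small balls about a given point are admissible, by Whitehead's convexity theorem and continuity of the Hessian. In a Hadamard manifold every ball is admissible and $\log_p$ is nonexpansive. If, in that case, the curvature on $B_3$ is at least $-\kappa$, then $I\le\operatorname{Hess}f_x(p)\le(1+\sqrt\kappa\,d(p,x))I$ by Hessian comparison. Together with Bishop's volume comparison, this allows the choice

$$\zeta=2+6\sqrt\kappa\rho,\qquad \Gamma=\ln2+2\sqrt\kappa\rho.\tag{2.2}$$

*From now on $B_1$ is an admissible ball.* Geodesics issuing from a point of $B_3$ meet no cut point while they stay in $B_3$. Hence $\exp_o$ identifies $B_2$ with a closed Euclidean ball, and $\log_p\exp_pw=w$ whenever $p\in B_2$ and $\|w\|\le\rho$.

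**LEMMA 2.1.** *For $p,q,x\in B_3$ there is a symmetric operator $A$ on $T_qM$ such that*

$$\log_qx=P_{p,q}\log_px+A\log_qp,\tag{2.3}$$

*with $\zeta^{-1}I\le A\le\zeta I$ and $\|A-I\|\le\zeta\,(d(p,x)+d(p,q))/\rho$.*

*Proof.* Let $\gamma(t)=\exp_q(t\log_qp)$. Let $A$ be the average over $t\in[0,1]$ of $\operatorname{Hess}f_x(\gamma(t))$, transported to $T_qM$ along $\gamma$. Integrating the covariant derivative of $\operatorname{grad}f_x$ along $\gamma$ gives (2.3). The bounds follow from (2.1). □

## 3. Projections and Variational Inequalities

We call a set *convex* if it contains every minimal geodesic joining two of its points. The balls $B_1$ and $B_2$ are convex, because $f_o$ is convex on $B_3$. The *normal cone* $N_C(p)$ of a closed convex set $C$ at $p\in C$ consists of the vectors $v$ such that $\langle v,\gamma'(0)\rangle\le0$ for every minimal geodesic $\gamma$ from $p$ to a point of $C$. The variational inequality $\mathrm{VI}(X,C)$ is the problem

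$$\text{find }p\in C\text{ such that }-X(p)\in N_C(p).$$

On a Hadamard manifold this is problem (5.1) of [6]. The *residual* at $p\in C$ is

$$\operatorname{res}(p)=\min\{\|X(p)+v\|:v\in N_C(p)\}.$$

For $C=M$ the solutions are the singularities of $X$, and $\operatorname{res}(p)=\|X(p)\|$.

Let $K\subset B_2$ be nonempty, compact and convex. For $u\in B_3$, the strictly convex function $f_u$ has a unique minimizer $q=\Pi_K(u)$ on $K$, and $\log_qu\in N_K(q)$. Uniqueness and compactness make $\Pi_K$ continuous. The next lemma is the existence argument of Németh [11].

**LEMMA 3.1.** *If $W$ is a continuous vector field on $B_2$, then $\mathrm{VI}(W,K)$ has a solution.*

*Proof.* Choose $t>0$ with $t\|W\|\le\rho$ on $B_2$. By Brouwer's theorem, the map $p\mapsto\Pi_K(\exp_p(-tW(p)))$ of $B_2$ into itself has a fixed point $p$. Then $p\in K$ and $-tW(p)\in N_K(p)$. □

*From now on $C\subset M$ is nonempty, closed and convex, and $X$ is a continuous monotone vector field on $M$.* Monotonicity means that $\langle X(\gamma(t)),\gamma'(t)\rangle$ is nondecreasing along every geodesic $\gamma$. In particular,

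$$\langle X(p),\log_pq\rangle+\langle X(q),\log_qp\rangle\le0\qquad(p,q\in B_3).\tag{3.1}$$

For $0<\alpha\le1$, we call $X$ *locally $\alpha$-Hölder* if for each admissible ball there is $L$ such that $\|X(q)-P_{p,q}X(p)\|\le L\,d(p,q)^\alpha$ on $B_2$. Smooth fields have this property with $\alpha=1$.

Assume $o\in C$, and for $\mu>0$ put

$$K=C\cap B_1,\qquad Y_\mu(p)=X(p)-\mu\log_po .$$

For $q\in K$ we have $N_C(q)\subset N_K(q)$. Moreover,

$$N_C(q)=N_K(q)\quad\text{if }d(q,o)<\rho,\tag{3.2}$$

since in this case every minimal geodesic from $q$ to a point of $C$ starts inside $K$.

**LEMMA 3.2.** *The problem $\mathrm{VI}(Y_\mu,K)$ has a unique solution $z_\mu$, and the following hold.*

*(i) If $q\in K$ and $g\in Y_\mu(q)+N_K(q)$, then $\langle g,\log_qz_\mu\rangle\le-\mu\, d(q,z_\mu)^2/\zeta$.*

*(ii) If $z$ solves $\mathrm{VI}(X,K)$, then $d(z,o)^2\ge d(z_\mu,o)^2+d(z,z_\mu)^2/\zeta$.*

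*(iii) As $\mu\to0$, the point $z_\mu$ converges to a solution of $\mathrm{VI}(X,K)$.*

*Proof.* A solution $z_\mu$ exists by Lemma 3.1. By (3.1) and Lemma 2.1 with $x=o$,

$$\langle Y_\mu(q),\log_qz_\mu\rangle+\langle Y_\mu(z_\mu),\log_{z_\mu}q\rangle\le-\mu\, d(q,z_\mu)^2/\zeta .$$

The second term on the left is nonnegative for $q\in K$. This gives (i), and (i) with $g=0$ gives uniqueness.

If $z$ solves $\mathrm{VI}(X,K)$, then $\langle X(z_\mu),\log_{z_\mu}z\rangle\le0$ by (3.1), whereas $\langle Y_\mu(z_\mu),\log_{z_\mu}z\rangle\ge0$. Hence $\langle\operatorname{grad}f_o(z_\mu),\log_{z_\mu}z\rangle\ge0$, and (ii) follows from $\operatorname{Hess}f_o\ge\zeta^{-1}I$.

By continuity, every cluster point of $z_\mu$ as $\mu\to0$ solves $\mathrm{VI}(X,K)$. For two cluster points $z,z'$, (ii) gives $d(z,o)^2\ge d(z',o)^2+d(z,z')^2/\zeta$. Exchanging their roles shows that $z=z'$. Since $K$ is compact, (iii) follows. □

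## 4. Localization by Half-spaces

A *rule* proposes points $p_0,p_1,\dots\in B_2$. After proposing $p_k$ it receives a unit vector $v_k\in T_{p_k}M$, called a *cut*. In this section we assume that there are $z\in B_1$ and $\Lambda\ge2\ln\zeta$, both unknown to the rule, such that every cut received satisfies

$$\langle v_k,\log_{p_k}z\rangle\le-\delta,\qquad\text{where }\delta=\zeta^2\rho\, e^{-\Lambda}.\tag{4.1}$$

We give two rules under which this cannot continue for long.

### 4.1. THE CENTERPOINT RULE

For Hadamard manifolds the following lemma is due to Rusciano [14]. We give a short proof which covers admissible balls.

**LEMMA 4.1.** *For every Borel set $V\subset B_2$ of positive volume there is $p\in B_2$, called a centerpoint of $V$, such that*

$$\operatorname{vol}\{x\in V:\langle v,\log_px\rangle\ge0\}\ge\frac{\operatorname{vol}V}{n+1}\qquad\text{for all }v\in T_pM.$$

*Proof.* Call $v\in T_pM$ *light* if it violates the inequality. By Fatou's lemma the left side is upper semicontinuous in $(p,v)$, so lightness is an open condition. Suppose that every $p\in B_2$ has a light vector. A partition of unity then gives a continuous field $W$ on $B_2$ such that each $W(p)$ is a convex combination of light vectors at $p$. By Carathéodory's theorem, at most $n+1$ such vectors $v_i$ are needed.

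The sets $\{x\in V:\langle v_i,\log_px\rangle\ge0\}$ have total volume less than $\operatorname{vol}V$. Some $x\in V$ lies in none of them, and so $\langle W(p),\log_px\rangle<0$. Thus no $p$ solves $\mathrm{VI}(W,B_2)$, contrary to Lemma 3.1. □

The *centerpoint rule* starts with $V_0=B_2$, proposes a centerpoint $p_k$ of $V_k$, and sets

$$V_{k+1}=\{x\in V_k:\langle v_k,\log_{p_k}x\rangle<0\}.$$

**PROPOSITION 4.1.** *Under (4.1), the centerpoint rule is well defined and receives at most $n(n+1)(\Gamma+\Lambda)$ cuts.*

*Proof.* By (4.1) and (2.1), every $V_k$ contains the open ball of center $z$ and radius $\delta/\zeta\le\rho$. The $\zeta$-Lipschitz map $\log_z$ sends this ball onto a Euclidean ball of the same radius. Therefore, after $k$ cuts,

$$\omega_n(\rho e^{-\Lambda})^n=\omega_n(\delta/\zeta^2)^n\le\operatorname{vol}V_k\le e^{-k/(n+1)}\omega_n(e^\Gamma\rho)^n .$$

Taking logarithms gives the bound. □

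### 4.2. THE INTERPOLATION RULE

We know no efficient way to compute centerpoints in general, and the second rule avoids them. By an *operation* we mean an exact arithmetic operation, comparison or elementary function of real numbers, or one evaluation of the metric, $\exp$, $\log$, $P$, $\Pi_K$ or $X$. When $C=M$, the map $\Pi_K$ is the radial projection onto $B_1$.

Cover the ball of radius $\rho$ in $T_oM$ by a fixed finite family of cubes contained in the ball of radius $2\rho$. For an integer $m$, take in each cube the tensor Chebyshev grid with $(m+1)^n$ points. Let $\xi_1,\dots,\xi_D\in B_2$ be the images of all these points under $\exp_o$, so that $(m+1)^n\le D=O(m^n)$. For $b\in\mathbb R^D$ put

$$Z_b(p)=\sum_{i=1}^Db_i\log_p\xi_i .$$

A zero of $Z_b$ is a barycenter of the nodes with signed weights. The point of this construction is that a cut is linear in $b$.

**LEMMA 4.2.** *There are numbers $e_m$ such that for each $z\in B_1$ some $b^*\in\mathbb R^D$ with $\|b^*\|\le D$ satisfies*

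$$\|Z_{b^*}(p)-\log_pz\|\le e_m\qquad\text{for all }p\in B_2 .$$

*They satisfy $e_m=O(m^{-s})$ for every $s$. If the metric is real analytic, then $e_m=O(e^{-cm})$ for some $c>0$.*

*Proof.* We use the following facts on interpolation at $m+1$ Chebyshev points of an interval [19, Theorems 7.2, 8.2 and 15.2]. The Lebesgue constant is at most $1+\frac2\pi\ln(m+1)\le m+1$. The error is $O(m^{-s})$, uniformly over functions with a common bound on the derivative of order $s+1$. It decays geometrically, uniformly over functions holomorphic and bounded by a common constant in a fixed complex neighborhood of the interval.

Interpolating one variable at a time gives the same orders of decay on a cube, with Lebesgue constant at most $(m+1)^n$. Apply this to the maps $y\mapsto\log_p\exp_oy$. Their derivatives are bounded uniformly in $p\in B_2$. For an analytic metric they are jointly analytic in $(p,y)$, so by compactness they extend with a common bound to a common complex neighborhood of each cube. Let $b^*$ consist of the Lagrange weights of $\log_oz$ in a cube containing it, completed by zeros. □

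The *interpolation rule* performs rounds $(m,l)$, for $m=5,6,\dots$ and, for each $m$, for $l=5,\dots,m$. In round $(m,l)$ put

$$\gamma=2^{-l}\rho,\qquad\tau=\frac1{16\zeta},\qquad T=2D(D+1)\big(l+2+\lceil\log_2(D(D+1))\rceil\big).$$

The round consists of $T$ steps of the ellipsoid method in $\mathbb R^D$, starting from the ball of radius $D+1$ about the origin. At a step with center $a$, a linear form $\ell$ is computed as described below. If $\ell=0$, the round ends. Otherwise the ellipsoid is replaced by the smallest one containing its half $\{b:\ell(b)\le\ell(a)\}$. This update costs $O(D^2)$ operations and multiplies the volume by at most $e^{-1/(2D+2)}$ [7, Chapter 3].

To compute $\ell$, start from $y=o$ and repeat the following $\lceil16\zeta^2(l+2)\rceil$ times. First check, for $b=a$, that

$$\|Z_b(y)\|\le4\rho,\tag{4.2}$$

$$\langle Z_b(y),\log_yo\rangle\ge\rho^2/2\quad\text{in case }d(y,o)\ge3\rho/2.\tag{4.3}$$

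Then put $w=\tau Z_a(y)$ and $y'=\exp_yw$, and check, for $b=a$, that

$$\big\|\tau\big(P_{y',y}Z_b(y')-Z_b(y)\big)+w\big\|\le(1-\tau/\zeta)\|w\|+4\tau\gamma.\tag{4.4}$$

Finally replace $y$ by $y'$.

With $y,y',w$ held fixed, each check is either a linear inequality in $b$, or has the form $\|F(b)\|\le c$ with $F$ affine. At the first failure we stop and take a linear form $\ell$ such that $\ell(b)<\ell(a)$ for all $b$ passing that check. For (4.3) this is minus its left side. For (4.2) and (4.4) it is the linear part of $b\mapsto\langle F(a),F(b)\rangle$. If no check fails, the rule proposes the final point $p=y$, receives a cut $v$, and takes $\ell(b)=\langle v,Z_b(p)\rangle$.

All the points $y$ lie in $B_2$. Indeed, (4.2) gives $\|w\|\le\rho/8$, which settles the case $d(y,o)<3\rho/2$. In the other case, (4.3) and (2.1) give

$$f_o(y')\le f_o(y)-\tau\rho^2/2+8\zeta\tau^2\rho^2=f_o(y).$$

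**PROPOSITION 4.2.** *Under (4.1), the interpolation rule always proposes a next point, and it performs in total $O(e^{\beta\Lambda})$ operations, for every $\beta>0$. If the metric is real analytic, it performs $O(\Lambda^{4n+3})$ operations. In particular, it receives finitely many cuts. The constants depend only on the admissible ball and on $\beta$.*

*Proof.* Let $l=\lceil\log_2(65e^\Lambda)\rceil$, so that $\gamma\le\delta/(65\zeta^2)$ and $\gamma\le\rho/32$. Let $m\ge l$ be the least integer with $e_m\le\gamma$. We show that round $(m,l)$ cannot be completed.

Take $b^*$ from Lemma 4.2, and let $\mathcal A$ be the ball of center $b^*$ and radius $2^{-l-2}/D$. It lies in the initial ellipsoid. Since $\|\log_p\xi_i\|\le4\rho$,

$$\|Z_b(p)-\log_pz\|\le2\gamma\qquad(b\in\mathcal A,\ p\in B_2).\tag{4.5}$$

Every $b\in\mathcal A$ passes all the checks. For (4.2), use $d(y,z)\le3\rho$. For (4.3), convexity of $f_o$ gives

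$$\langle\log_yz,\log_yo\rangle\ge f_o(y)-f_o(z)\ge5\rho^2/8,$$

and the error due to (4.5) is at most $4\gamma\rho\le\rho^2/8$. For (4.4), Lemma 2.1 gives

$$\tau(P_{y',y}\log_{y'}z-\log_yz)+w=(I-\tau A)w,$$

whose norm is at most $(1-\tau/\zeta)\|w\|$, and the error is at most $4\tau\gamma$. So a failed check yields $\ell(b)<\ell(a)$ on $\mathcal A$.

Suppose that no check fails. For $b=a$, inequality (4.4) reads

$$\|Z_a(y')\|\le\Big(1-\frac1{16\zeta^2}\Big)\|Z_a(y)\|+4\gamma .$$

The proposed point therefore satisfies $\|Z_a(p)\|\le4\rho e^{-l-2}+64\zeta^2\gamma\le(64\zeta^2+1)\gamma$. By (4.1), (4.5) and $\zeta\ge2$, for $b\in\mathcal A$ we get

$$\ell(b)\le-\delta+2\gamma<-(64\zeta^2+1)\gamma\le\ell(a).$$

In all cases $\ell\ne0$, and $\mathcal A$ stays in the ellipsoid. After $T$ steps, however, the ellipsoid would have smaller volume than $\mathcal A$. So the round is never completed.

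There are $O(m^2)$ rounds up to this one. Each has $O(D^2m)$ steps, and each step costs $O(D^2+Dm)=O(D^2)$ operations. The total is $O(m^{4n+3})$. By Lemma 4.2, $m=O(e^{\beta\Lambda})$ for every $\beta>0$, and $m=O(\Lambda)$ in the analytic case. □

## 5. Extragradient Method

### 5.1. STATEMENT OF THE ALGORITHM

Fix one of the two rules of Section 4. The following procedure takes an admissible ball with center $o\in C$ and numbers $\varepsilon>0$ and $0<\sigma\le1/4$.

**The Procedure**

0. *Initialization.* Put $\mu=\varepsilon/\rho$, $Y=Y_\mu$, $\eta=\sigma\varepsilon/\zeta$, $\theta=1/(2\zeta^2)$ and $\lambda=\rho/\eta$. Start the rule afresh.

1. *Trial point.* Obtain $p\in B_2$ from the rule and evaluate $Y(p)$.

2. *Extragradient step.* If $\lambda\|Y(p)\|>\rho$, go to Step 4. Otherwise compute
$$u=\exp_p(-\lambda Y(p)),\qquad q=\Pi_K(u),\qquad g=Y(q)+\lambda^{-1}\log_qu.\tag{5.1}$$
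If $\|g\|\le\eta$, stop and return $q$.

3. *Cut.* If
$$\|\lambda g-\log_qp\|\le\theta\, d(p,q),\tag{5.2}$$
give the cut $v=P_{q,p}\,g/\|g\|$ to the rule and go to Step 1.

4. *Armijo reduction.* Replace $\lambda$ by $\lambda/2$ and go to Step 2.

Note that $g\in Y(q)+N_K(q)$, and that $\lambda$ is not reset after a cut.

The algorithm requires a sequence of admissible balls, with centers $o_i\in C$ and radii $\rho_i$, such that the balls of center $o_i$ and radius $\rho_i/2$ cover $C$. Such a sequence exists because $M$ is second countable, and it does not depend on $X$. On a Hadamard manifold one can take a fixed center and $\rho_i=2^i$.

**The Algorithm**

1. *Initialization.* Put $i=j=1$.

2. *Iterative step.* Run the Procedure on the $i$-th ball with $\varepsilon=\sigma=\varepsilon_j:=2^{-2^j}$, and let $q$ be the point returned. If $d(q,o_i)\le3\rho_i/4$, output $x_j=q$ and increase $j$ by one. Otherwise increase $i$ by one. Repeat this step.

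### 5.2. CONVERGENCE ANALYSIS

We first analyze one call of the Procedure. Choose $G\ge\max\{\eta,\max_{B_2}\|Y\|\}$. By uniform continuity there is $r\in(0,\theta^2\rho]$ such that

$$\|Y(q)-P_{p,q}Y(p)\|\le\theta\eta/4\qquad\text{for }p,q\in B_2,\ d(p,q)\le r.\tag{5.3}$$

Put

$$\lambda_*=\frac r{6\zeta^3G},\qquad\Lambda=\ln\frac{96\,\zeta^6G\rho}{r\eta}.\tag{5.4}$$

Then $\Lambda\ge\max\{8,2\ln\zeta\}$. These numbers are used only in the analysis.

**LEMMA 5.1.** *Step 4 is executed at most $3\Lambda/2$ times, and every cut satisfies (4.1) with $z=z_\mu$.*

*Proof.* Write $w=\log_qp$, $s=\|w\|$ and $e=\lambda g-w$. We claim that Step 4 is not reached when $\lambda\le\lambda_*$. In this case $t:=\lambda\|Y(p)\|\le r\le\rho$, so (5.1) is computed and $d(p,u)=t$. We have

$$e=E+\lambda\big(Y(q)-P_{p,q}Y(p)\big),\qquad E=\log_qu-P_{p,q}\log_pu-\log_qp .$$

By (2.1), $\|E\|\le(\zeta+1)t$. Hence $\|e\|\le3\zeta\lambda G\le\theta r$, and (5.2) holds if $s\ge r$.

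If $s<r$, Lemma 2.1 with $x=u$ gives $E=(A-I)w$, so $\|E\|\le2\zeta rs/\rho\le\theta s/2$. By (5.3),

$$\|e\|\le\theta s/2+\lambda\theta\eta/4 .$$

If (5.2) fails, this forces $s<\lambda\eta/2$. Then $\lambda\|g\|\le s+\|e\|<\lambda\eta$, so the Procedure has already stopped in Step 2. This proves the claim.

Initially $\lambda=\rho/\eta\ge\lambda_*$. Thus $\lambda>\lambda_*/2$ throughout, and the number of reductions is at most $\log_2(12\zeta^3G\rho/(r\eta))\le3\Lambda/2$.

Now consider a cut. Here $\|g\|>\eta$ and $\|e\|\le\theta s$, so $0<\lambda\|g\|\le2s$. Lemma 3.2(i) gives $\langle g,\log_qz_\mu\rangle\le0$. Applying Lemma 2.1 with $x=z_\mu$, we obtain

$$\langle\lambda g,P_{p,q}\log_pz_\mu\rangle\le-\langle w+e,Aw\rangle\le-\frac{s^2}\zeta+\theta\zeta s^2=-\frac{s^2}{2\zeta}.$$

Dividing by $\lambda\|g\|$ gives

$$\langle v,\log_pz_\mu\rangle\le-\frac s{4\zeta}\le-\frac{\lambda\|g\|}{8\zeta}\le-\frac{\lambda_*\eta}{16\zeta}=-\zeta^2\rho\, e^{-\Lambda}.\qquad\square$$

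**LEMMA 5.2.** *The Procedure stops. With the centerpoint rule it evaluates $X$ at most $6n^2(\Gamma+\Lambda)$ times. With the interpolation rule its total number of operations satisfies the bounds of Proposition 4.2.*

*Proof.* By Lemma 5.1, Propositions 4.1 and 4.2 apply. So the number $k$ of cuts and the number $h$ of reductions are finite. The Procedure makes at most $2k+h+2$ evaluations of $X$, and $O(k+h+1)$ operations outside the rule. For the centerpoint rule,

$$2k+h+2\le4n^2(\Gamma+\Lambda)+\tfrac32\Lambda+2\le6n^2(\Gamma+\Lambda).\qquad\square$$

**LEMMA 5.3.** *The point $q$ returned by the Procedure has the following properties.*

*(i) $d(q,z_\mu)\le\sigma\rho$.*

*(ii) If $d(q,o)\le3\rho/4$, then $\operatorname{res}(q)\le\varepsilon$.*

*(iii) If $\mathrm{VI}(X,C)$ has a solution $z$ with $d(z,o)\le\rho/2$, then $d(q,o)\le3\rho/4$.*

*Proof.* By Lemma 3.2(i), $d(q,z_\mu)\le\zeta\eta/\mu=\sigma\rho$. In case (ii), (3.2) shows that $g+\mu\log_qo\in X(q)+N_C(q)$, and this vector has norm at most $\eta+3\varepsilon/4\le\varepsilon$. In case (iii), $z$ also solves $\mathrm{VI}(X,K)$. Hence $d(z_\mu,o)\le\rho/2$ by Lemma 3.2(ii), and (i) completes the proof. □

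We can now prove the main result. For $\varepsilon>0$, let $J(\varepsilon)$ be the least $j$ with $\varepsilon_j\le\varepsilon$.

**THEOREM 5.1.** *Let $M$ be a complete $n$-dimensional Riemannian manifold, $C\subset M$ a closed convex set, and $X$ a continuous monotone vector field on $M$. Suppose that $\mathrm{VI}(X,C)$ has a solution. With either rule, the Algorithm generates an infinite sequence $\{x_j\}\subset C$ which converges to a solution, and $\operatorname{res}(x_j)\le\varepsilon$ for all $j\ge J(\varepsilon)$.*

*If $X$ is also locally $\alpha$-Hölder, then the following hold.*

*(i) With the centerpoint rule, for all sufficiently small $\varepsilon$, the point $x_{J(\varepsilon)}$ is obtained after at most $100\,n^2\alpha^{-1}\ln(1/\varepsilon)$ evaluations of $X$.*

*(ii) With the interpolation rule, $x_{J(\varepsilon)}$ is obtained after $O(\varepsilon^{-\beta})$ operations, for every $\beta>0$. If the metric is real analytic, it is obtained after $O(\ln^{4n+3}(1/\varepsilon))$ operations.*

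*The threshold for $\varepsilon$ in (i) and the constants in (ii) may depend on $M$, $C$, $X$, the sequence of balls and $\beta$.*

*Proof.* Every call of the Procedure stops, by Lemma 5.2. Some ball of the sequence contains a solution within half its radius of the center. By Lemma 5.3(iii), the index $i$ never passes that ball. Hence $i$ is eventually constant, and all later calls produce outputs. Lemma 5.3(ii) gives $\operatorname{res}(x_j)\le\varepsilon_j$ for every $j$.

Let $o,\rho,\zeta,K$ refer to the last ball used, and put $\mu_j=\varepsilon_j/\rho$. For large $j$ we have $d(x_j,z_{\mu_j})\le\varepsilon_j\rho$. By Lemma 3.2(iii), $\{x_j\}$ converges to a solution $\bar x$ of $\mathrm{VI}(X,K)$. Since $d(\bar x,o)\le3\rho/4$, (3.2) shows that $\bar x$ solves $\mathrm{VI}(X,C)$.

Now let $X$ be locally $\alpha$-Hölder. The calls on earlier balls have a finite total cost, independent of $\varepsilon$. In the call on the last ball which produces $x_j$, we have $\eta=\varepsilon_j^2/\zeta$ and, by Lemma 2.1,

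$$\|Y(q)-P_{p,q}Y(p)\|\le L\,d(p,q)^\alpha+\zeta\, d(p,q)/\rho\qquad(p,q\in B_2).$$

We may therefore take $r=c\,\varepsilon_j^{2/\alpha}$, with $c>0$ and $G$ independent of $j$. The corresponding number (5.4) satisfies

$$\Lambda_j\le\frac4\alpha\ln\frac1{\varepsilon_j}+O(1).\tag{5.5}$$

Let $\varepsilon<1/4$ and $J=J(\varepsilon)$. Then $\varepsilon_J>\varepsilon^2$, so $J=O(\ln\ln(1/\varepsilon))$ and

$$\sum_{j\le J}\ln\frac1{\varepsilon_j}\le2\ln\frac1{\varepsilon_J}\le4\ln\frac1\varepsilon .$$

By Lemma 5.2, the centerpoint rule uses at most $96\,n^2\alpha^{-1}\ln(1/\varepsilon)+O(\ln\ln(1/\varepsilon))$ evaluations. This proves (i).

Similarly, (5.5) gives $\sum_{j\le J}e^{\beta'\Lambda_j}=O(\varepsilon^{-8\beta'/\alpha})$ for every $\beta'>0$, and $\sum_{j\le J}\Lambda_j^{4n+3}=O(\ln^{4n+3}(1/\varepsilon))$, where the sums run over the calls on the last ball. With Lemma 5.2 this proves (ii). □

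On a Hadamard manifold one ball suffices, and the estimate becomes uniform in the field.

**THEOREM 5.2.** *Let $M$ be an $n$-dimensional Hadamard manifold, $C\subset M$ closed and convex, $o\in C$, and $X$ continuous and monotone. Suppose that $\mathrm{VI}(X,C)$ has a solution within distance $R>0$ of $o$, that the curvature is at least $-\kappa$ within distance $6R$ of $o$, and that $X$ is $L$-Lipschitz within distance $4R$ of $o$. Run the Procedure with the centerpoint rule, $\rho=2R$, $\sigma=1/4$, $\zeta$ as in (2.2), and any $\varepsilon>0$. It returns $q\in C$ with $\operatorname{res}(q)\le\varepsilon$ after at most*

$$c\,n^2\left(\sqrt\kappa R+\ln\Big(2+\frac{LR+\|X(o)\|}\varepsilon\Big)\right)$$

*evaluations of $X$, where $c$ is an absolute constant. If $C=M$, the term $\|X(o)\|$ can be omitted.*

*Proof.* The residual bound is Lemma 5.3(ii) and (iii). Put $Q=2+(LR+\|X(o)\|)/\varepsilon$. On $B_2$ we have $\|Y\|\le4Q\varepsilon$, and $Y$ is Lipschitz with constant $L+\zeta\varepsilon/\rho\le2\zeta Q\varepsilon/\rho$. Since $\theta\eta/4=\varepsilon/(32\zeta^3)$, we may take $G=4Q\varepsilon$ and $r=\rho/(64\zeta^4Q)$. Then $\Lambda=\ln(98304\,\zeta^{11}Q^2)$, and the estimate follows from Lemma 5.2 and (2.2). If $C=M$, then $\|X(o)\|\le LR$. □

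### 5.3. EXAMPLES

**EXAMPLE 5.1.** On the unit sphere in $\mathbb R^3$, let $X(x)=(-x_2,x_1,0)$. This is a Killing field, hence monotone, and its singularities are the poles. Start the iteration of [6] on the equator, with trial steps smaller than $\pi/2$. The Armijo search accepts the first trial step, which ends at a point $q_k$ of the equator. The resulting half-space is a hemisphere bounded by the great circle through $q_k$ and the poles, and the projection of $p_k$ onto it is $q_k$. So that iteration never leaves the equator. By Theorem 5.1, our algorithm converges to a pole.

**EXAMPLE 5.2.** The logarithm in Theorem 5.2 cannot be improved for deterministic methods, even on $\mathbb R$. This is the usual bisection argument. Put $I_0=[0,1]$, with $X=-1/4$ on $(-\infty,0]$ and $X=1/4$ on $[1,\infty)$. When the $k$-th point is queried, let $I_k$ be the second or third quarter of $I_{k-1}$, chosen so that its interior misses that point. Give $X$ the values $-4^{-k-1}$ and $4^{-k-1}$ at the left and right ends of $I_k$, and interpolate linearly on $I_{k-1}\setminus I_k$. After $N$ queries, interpolate linearly on $I_N$. The resulting field is monotone and $1$-Lipschitz, has a singularity in $[0,1]$, and satisfies $|X|\ge4^{-N-1}$ at all $N$ points queried.

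## 6. Final Remarks

Theorem 5.1 keeps the hypotheses on the field and the conclusion of [6, Theorem 7.1]. It removes all assumptions on curvature and topology, allows constraints, and adds rates for locally Hölder fields. It concerns a different iteration, and Example 5.1 shows that some change is necessary.

The generality has a price. On an arbitrary manifold the algorithm may examine many small balls before it settles on one, which is why the rates of Theorem 5.1 are asymptotic. The bounds for the centerpoint rule count only evaluations of the field. The bounds for the interpolation rule count all operations, but they are not polynomial in $n$. We have not determined the best dependence on the dimension for either measure of cost.
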